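# Oscillation, Learning Rates and the Sample Complexity of Reward Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward balancing solves a Markov Decision Process (MDP) by reshaping its rewards until the greedy policy is nearly optimal. Its sampled version, stochastic RB-S, has no learning rate and is known to find an $\epsilon$-optimal policy from $\tilde O(H^4/\epsilon^2)$ samples per action, where $H=1/(1-\gamma)$. We determine how far this can be improved. The bound is tight for RB-S, already on three states and for every batch schedule. A learning rate of $1/2$ lowers it to $\tilde O(H^{7/2}/\epsilon^2)$, and no schedule of learning rates in $[0,1]$ does better. The sampling error behind this lower bound cannot be repaired later, even with exact knowledge of the transitions. A nonlinear rule, which limits how fast the reward shifts grow, avoids the barrier and attains the minimax rate $\tilde O(H^3/\epsilon^2)$.

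## 1 INTRODUCTION

Most algorithms for an MDP with unknown transitions maintain estimates of values. Mustafin, Pakharev, Olshevsky and Paschalidis (2025) proposed to maintain the MDP itself. Their *Reward Balancing* algorithms apply advantage-preserving transformations to the rewards until the best reward in every state is close to zero. Their stochastic *Safe Reward Balancing* (RB-S) stores one vector, has no step size, and needs $\tilde O(H^4/\epsilon^2)$ samples per action. Here $\tilde O$ hides logarithmic factors.

The minimax rate is $H^3/\epsilon^2$. The extra factor of $H$ could come from the analysis, from the absence of a learning rate, or from reward balancing as such. We show that the analysis loses only logarithms. A factor of $\sqrt H$ is the price of having no learning rate. The remaining $\sqrt H$ is the price of making the shifts proportional to the current best rewards.

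### 1.1 Related work

The transformations used in reward balancing are the potential-based shapings of Ng et al. (1999). Baroncini et al. (2026) treat the shift as a control input and design other feedback laws for it. We know of no sample lower bound for these algorithms other than the minimax bound (Azar et al., 2013; Feng et al., 2019).

Other model-free algorithms attain the minimax rate. Sidford et al. (2018) do so for $\epsilon\le1$, Jin et al. (2024) for $\epsilon\le\sqrt H$, and Chen et al. (2026) for all $\epsilon<H$. These methods use large batches at reference value vectors together with confidence corrections. RB-S only sums sampled increments, in the manner of SARAH (Nguyen et al., 2017). Such recursive sampling is also used by Jin et al. (2024) and Lee et al. (2025).

The closest algorithm-specific lower bound is that of Li et al. (2024), who show that $Q$-learning needs $\tilde\Theta(H^4/\epsilon^2)$ samples per action. Their bound comes from the bias of a maximum of noisy estimates. Ours comes from a deterministic oscillation, and the noise involved is unbiased.

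Our upper bounds build on two known ideas. The first is the total variance argument of Azar et al. (2013). Chen et al. (2026) apply it to a difference of two iterates using one-sided Bellman inequalities; we also sum by parts over time. The second is Bernstein's maximum-principle method for derivative estimates in partial differential equations. The estimate we obtain from it resembles the $1/\sqrt t$ bound on the residual of averaged nonexpansive iterations (Baillon and Bruck, 1996; Cominetti et al., 2014), but concerns the *change* of the residual. Slowly damped rotations are a standard example for those iterations, and our hard MDP contains one.

### 1.2 Main Contributions

For $\alpha\in[0,1]$ put
$$\Lambda=\sqrt{1+(1-\alpha)H}.$$

- Reward balancing with learning rates in $[\alpha,1]$ needs $\Omega(H^4/(\Lambda\epsilon^2))$ samples per action. The rates, batch sizes and stopping time may adapt to the observed best rewards. This gives $H^4$ for RB-S and $H^{7/2}$ for arbitrary rates in $[0,1]$ (Section 3).
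- For every constant rate $\alpha\in[1/2,1]$ and $\epsilon\le H^{1/4}$ we prove a matching upper bound (Section 4.1).
- A reward balancing algorithm with a nonlinear shift rule needs $\tilde O(H^3/\epsilon^2)$ samples per action for $\epsilon\le1$ (Section 4.2). This rate is known for other methods. Here it shows that the barrier belongs to learning-rate rules and not to reward balancing.

For $\epsilon\le1$, the factor multiplying $\epsilon^{-2}$ is as follows, up to logarithms.

| Shift rule | Previously known | This paper |
|---|---|---|
| RB-S | between $H^3$ and $H^4$ | $H^4$ |
| Best schedule of learning rates | between $H^3$ and $H^4$ | $H^{7/2}$ |
| Best safe rule | between $H^3$ and $H^4$ | $H^3$ |

## 2 Basic MDP setting

An MDP has $n$ states, $m$ actions and a discount factor $\gamma\in(0,1)$. Each action $a$ belongs to one state $\mathrm{st}(a)$. It has a known reward $r_0(a)\in[-1,0]$ and a next-state distribution $P_a$, which can be sampled. For a function $f$ on states, $P_af$ and $\sigma_a(f)$ are its mean and standard deviation under $P_a$. All norms are maximum norms. A policy has value $V^\pi(s)=\mathbb E\sum_{j\ge0}\gamma^jr_0(a_j)$, and it is $\epsilon$-optimal if $V^*-V^\pi\le\epsilon$ in every state.

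To avoid signs, we work with the **costs** $g_t=-r_t$ and the best costs
$$u_t(s)=\min_{a:\,\mathrm{st}(a)=s}g_t(a).$$
In the notation of Mustafin et al., $u_t=-R_t$. An action attaining the minimum is **greedy**.

A step of stochastic reward balancing chooses a **shift** $\Delta_t\in\mathbb R^n$ and then draws $k_t$ fresh samples for every action. With $\hat P_{t,a}$ their empirical distribution, it sets
$$g_{t+1}(a)=g_t(a)-\Delta_t(\mathrm{st}(a))+\gamma\hat P_{t,a}\Delta_t.\tag{1}$$
We write $z_t(a)=\gamma(\hat P_{t,a}-P_a)\Delta_t$ for the noise, and $Z_t=\sum_{j<t}z_j$.

The shift is **safe** if $0\le\Delta_t\le\min(u_t,1)$. In that case
$$g_{t+1}(a)\ge\gamma\hat P_{t,a}\Delta_t\ge0.\tag{2}$$
A step with **learning rate** $\alpha_t\in[0,1]$ uses $\Delta_t=\alpha_tu_t$. Applying (1) to greedy actions gives
$$\|u_{t+1}\|\le(1-\alpha_t/H)\|u_t\|,\tag{3}$$
so all steps of such a run are safe. Stochastic RB-S is the case $\alpha_t=1$, $k_t=k$.

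For a policy $\pi$ and an initial state $s$, the **occupancy measure** is the probability distribution $\nu(a)=H^{-1}\sum_j\gamma^j\Pr(a_j=a)$. We write $\nu(\cdot)$ for expectations under it. Then $V^\pi(s)=-H\nu(g_0)$, and telescoping gives
$$\sum_a\nu(a)\big[f(\mathrm{st}(a))-\gamma P_af\big]=f(s)/H.\tag{4}$$
Consequently,
$$\nu(g_t)=\nu(g_0)-\frac1H\sum_{j<t}\Delta_j(s)+\nu(Z_t).\tag{5}$$

## 3 LIMITS OF LEARNING RATES

**Definition 3.1.** A *learning-rate method with floor $\alpha$ and budget $N$* acts at time $t$ as a deterministic function of $u_0,\dots,u_t$. It either stops and outputs a greedy policy, or chooses $\alpha_t\in[\alpha,1]$ and $k_t\ge1$ and applies (1) with $\Delta_t=\alpha_tu_t$. On every history, $\sum_tk_t\le N$.

**Note.** The method may be tuned to $\gamma$, $\epsilon$ and even the true transition probabilities. The definition covers all fixed schedules, the stopping rule of RB-S, and batch sizes that depend on $\|\Delta_t\|$.

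### 3.1 The hard MDP

Let $\kappa\le10^{-6}$ be an absolute constant, fixed in Appendix A.2. Let $L$ be the smallest even integer with $L\ge\max\{2,\,2\pi\sqrt{(1-\alpha)H}\}$, so that $L\le7\Lambda$. Put
$$p=\frac1{2L},\qquad q=\frac1{2\kappa H},\qquad\omega=e^{2\pi\mathrm i/L},\qquad\lambda=1-\gamma\omega.$$
Since $L=O(\sqrt H)$, for large $H$ we have
$$\gamma\ge0.9,\qquad L\le H/100,\qquad 1/H+q\le1/L.$$
We assume this throughout the section. From $|\lambda|^2=(1-\gamma)^2+4\gamma\sin^2(\pi/L)$ we get $|\lambda|\ge2/L$.

For $|\theta|\le1/10$, the MDP $\mathcal M_\theta$ consists of a cycle of states $s\in\mathbb Z_L$ and a sink.

- The sink has a single self-loop of cost $0$.
- State $s$ has an action $a_s$ that moves to $s+1$ and costs $\kappa(1+\operatorname{Re}\omega^s)$.
- State $0$ has one more action, $b$. It moves to $L/2$ with probability $p$, moves to the sink with probability $q$, and otherwise stays at $0$.

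The cost of $b$ is $J_0(0)-\gamma P_bJ_0+\theta$, where $J_0(s)=\kappa(H+\operatorname{Re}(\omega^s/\lambda))$ on the cycle and $J_0=0$ at the sink. By (6) below, this cost lies in $[0,1]$. There are two policies, $\pi_a$ and $\pi_b$, named after the choice at state $0$. For $\alpha=1$ the MDP has three states and four actions.

**Proposition 3.2.** *Let $\delta=\epsilon/(\kappa H)$. If $\theta\ge\delta$, then $\pi_b$ is not $\epsilon$-optimal. If $\theta\le-\delta$, then $\pi_a$ is not $\epsilon$-optimal.*

*Proof.* Since $J_0(s)-\gamma J_0(s+1)=g_0(a_s)$, we have $V^{\pi_a}=-J_0$. The advantage of $b$ with respect to $\pi_a$ is therefore $-\theta$. Thus $V^{\pi_b}(0)-V^{\pi_a}(0)=-\theta D$, where $D$ is the discounted number of visits to $0$ under $\pi_b$, starting from $0$. Conditioning on the first step gives
$$\frac1D=1-\gamma+\gamma q+\gamma p(1-\gamma^{L/2})\le\frac5{4H}+q<\frac1{\kappa H}.\qquad\square$$

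The intuition behind the construction is as follows. The costs on the cycle form a travelling wave, and $L$ is just large enough for the wave to survive a whole horizon. During that time $b$ looks expensive, because the benefit of reaching the sink has not yet been transferred to its cost. So $b$ is not greedy and does not disturb the wave. It does, however, sample the wave, with variance of order $1/L$. This leaves an error of order $H/\sqrt{LN}$ in its cost, to be compared with $\epsilon/H$.

### 3.2 The reference run

Fix a method. Its **reference run** is obtained by feeding it the vectors
$$\bar u_t(s)=\kappa\big(x_t+\operatorname{Re}(y_t\omega^s)\big),\qquad x_t=\prod_{j<t}(1-\alpha_j/H),\qquad y_t=\prod_{j<t}(1-\alpha_j\lambda),$$
with $\bar u_t=0$ at the sink. Here the $\alpha_j$ are the rates it has chosen so far. The reference run is deterministic and does not depend on $\theta$. In this section and its proofs, $\alpha_t$ and $k_t$ refer to this run. Note that $|y_t|\le x_t\le1$, so $0\le\bar u_t\le2\kappa$.

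Let $s_{t,i}\sim P_b$ be independent, with step $t$ using the first $k_t$ of them as its samples for $b$. Define
$$\bar Z_t=\sum_{j<t}\sum_{i\le k_j}\frac{\gamma\alpha_j}{k_j}\big(\bar u_j(s_{j,i})-P_b\bar u_j\big).$$
Finally, let $J_t(s)=\kappa(Hx_t+\operatorname{Re}(y_t\omega^s/\lambda))$, with $J_t=0$ at the sink, and put $B_t=J_t(0)-\gamma P_bJ_t$.

**Lemma 3.3.** *Suppose that $\sum_{j<t}\alpha_j\le H/2$ and that $|\bar Z_j|\le1/20$ for all $j\le t$. Then the actual run on $\mathcal M_\theta$ satisfies, for all $j\le t$,*
$$u_j=\bar u_j,\qquad g_j(a_s)=\bar u_j(s),\qquad g_j(b)=B_j+\theta+\bar Z_j.$$

*Proof.* Using $\omega^{L/2}=-1$ and $\kappa qH=1/2$, we compute
$$B_j=(\kappa+\gamma/2)x_j+\kappa(1-\gamma+\gamma q+2\gamma p)\operatorname{Re}(y_j/\lambda).$$
Since $1-\gamma+\gamma q+2\gamma p\le2/L\le|\lambda|$, the last term has absolute value at most $\kappa x_j$. Also $x_j\in[1/2,1]$. Therefore
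$$0.2\le B_j\le0.6.\tag{6}$$
It follows that $B_j+\theta+\bar Z_j\ge0.05>\bar u_j(0)$. So the two formulas for $g_j$ imply that $b$ is not greedy and that $u_j=\bar u_j$.

These formulas hold at $j=0$. If they hold up to time $j<t$, the method takes the reference step $\Delta_j=\alpha_j\bar u_j=J_j-J_{j+1}$. Then (1) gives them at time $j+1$. $\square$

Let $t_1$ be the first time at which $\sum_{t<t_1}\alpha_t\ge H/4$. No choice of rates suppresses the wave before then.

**Lemma 3.4.** *If the reference run reaches $t_1$, then $\sum_{t<t_1}\alpha_t|\operatorname{Re}y_t|\ge H/200$.*

*Proof.* See Appendix A.1. $\square$

### 3.3 The lower bound

**Theorem 3.5.** *There is an absolute constant $c>0$ with the following property. Let $H\ge1/c$, $0<\epsilon\le cH$ and $\alpha\in[0,1]$. For every learning-rate method with floor $\alpha$ and budget*
$$N\le\frac{c\,H^4}{\epsilon^2\sqrt{1+(1-\alpha)H}},$$
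*there is a $\theta$ such that its output on $\mathcal M_\theta$ fails to be $\epsilon$-optimal with probability at least $1/5$.*

*Proof.* See Appendix A.2. $\square$

Isolated absorbing states can be added without affecting the proof. The total number of samples is thus $\Omega(mH^4/(\Lambda\epsilon^2))$ for every $m\ge9\Lambda$. For $\alpha=1$, this matches Theorem 4.6 of Mustafin et al. up to logarithms. For $\alpha=0$, it gives $\Omega(mH^{7/2}/\epsilon^2)$.

Mustafin et al. observe that running RB-S for longer does not correct its errors. Our proof shows that no other processing of the balanced rewards corrects them either.

**Theorem 3.6.** *In the setting of Theorem 3.5, suppose the method runs until its rates first sum to at least $H/4$, and obeys the budget up to that time. Replace the rest of the run by any randomized procedure that receives the current cost vector, the history of the vectors $u_t$, and the exact transition probabilities. The conclusion of Theorem 3.5 still holds.*

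*Proof.* See Appendix A.2. $\square$

## 4 FASTER REWARD BALANCING ALGORITHMS

In the hard MDP, the shift at each state keeps falling and rising. We now show that a bound on the rises is enough to control the sampling error in any MDP. In this section the batch size is a constant $k$, the number of steps is $T$, and the allowed failure probability is $\tau\in(0,1)$. Put
$$\ell=\log(5mT/\tau),\qquad\zeta=\sqrt{2\ell/k}.$$

**Definition 4.1.** The **total rise** of a run is $\sum_{t<T}\|(\Delta_t-\Delta_{t-1})_+\|$, where $\Delta_{-1}=0$.

**Theorem 4.2.** *Let $\rho\ge1$, $0<\epsilon\le H$ and $k\ge320\rho\ell H^2/\epsilon^2$. Consider any rule that chooses safe shifts based on the past. With probability at least $1-\tau$, both of the following hold.*

*(a) For all actions $a$ and all $t<T$,*
$$|z_t(a)|\le\zeta\gamma\,\sigma_a(\Delta_t)+\zeta^2\|\Delta_t\|.\tag{7}$$

*(b) If the total rise is at most $\rho$, then every greedy policy at time $T$ is $(\epsilon/2+H\|u_T\|)$-optimal.*

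*Proof.* See Appendix A.3. $\square$

The trivial choice $\rho=T$ recovers the known bound for RB-S.

### 4.1 A constant learning rate

A learning rate below $1$ forces the best costs to rise slowly. The estimate is one-sided, because a best cost can fall quickly when the greedy action changes.

**Lemma 4.3.** *Let $\Delta_t=\alpha u_t$ with $\alpha\in(0,1)$, and suppose that (7) holds with $\zeta\le1$. Then, in every state and for $1\le t\le T$,*
$$u_t-u_{t-1}\le\frac9{\sqrt{1-\alpha}}\left(\frac1{\sqrt t}+\sqrt\zeta\right).$$

*Proof.* See Appendix A.4. $\square$

**Theorem 4.4.** *Let $\alpha\in[1/2,1]$ and $0<\epsilon\le H^{1/4}$. Run (1) with $\Delta_t=\alpha u_t$ and*
$$T=\lceil2H\log(2H/\epsilon)\rceil,\qquad\rho=29T/\Lambda,\qquad k=\lceil320\rho\ell H^2/\epsilon^2\rceil.$$
*With probability at least $1-\tau$, the greedy policy is $\epsilon$-optimal. The number of samples per action is*
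$$kT=O\!\left(\frac{H^4\,\ell\,\log^2(2H/\epsilon)}{\epsilon^2\sqrt{1+(1-\alpha)H}}\right).$$

*Proof.* We have $T\ge H$ and $\Lambda\le\sqrt{2H}$, so $\rho\ge\sqrt H\ge\epsilon^2$ and $\zeta\le1/H$. Work on the event of Theorem 4.2, and let $\varrho$ be the total rise.

Clearly $\varrho\le T$. If $\alpha<1$, Lemma 4.3 also gives
$$\varrho\le1+\frac{9(2\sqrt T+T/\sqrt H)}{\sqrt{1-\alpha}}\le\frac{28T}{\sqrt{(1-\alpha)H}}.$$
For every $\alpha$ we therefore have $\varrho^2\Lambda^2\le(1+28^2)T^2$, and so $\varrho\le\rho$. By (3), $H\|u_T\|\le\epsilon/2$. Theorem 4.2(b) finishes the proof. $\square$

**Corollary 4.5.** *Fix a failure probability below $1/5$, let $H$ be large, and let $\epsilon\le H^{1/4}$. A constant rate $\alpha\in[1/2,1]$ needs $\tilde\Theta(H^4/(\Lambda\epsilon^2))$ samples per action in the worst case. The optimum over all learning-rate methods is $\tilde\Theta(H^{7/2}/\epsilon^2)$, and $\alpha=1/2$ attains it.*

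### 4.2 Beyond learning rates

Theorem 4.2 suggests bounding the total rise by design. The following algorithm takes the largest safe shift that does not exceed the previous shift by much.

> **Algorithm 1: Ramped Reward Balancing**
>
> **Initialize** $T_0=\lceil9H\rceil$ and $I=\lceil\log_2(2H/\epsilon)\rceil$.
>
> **For** each epoch $i=0,\dots,I-1$:
> 1. Set $\Delta=0$ and $\eta=2^{-i}/(4T_0)$.
> 2. Repeat $T_0$ times: set $\Delta(s)\leftarrow\min\{u(s),\,\Delta(s)+\eta\}$ in every state, then apply (1) with $k$ samples per action.
>
> **Output** a greedy policy.

Like RB-S, it stores the rewards and a constant number of values per state.

**Theorem 4.6.** *Let $0<\epsilon\le1$, $T=IT_0$ and $k=\lceil3200\ell H^2/\epsilon^2\rceil$. With probability at least $1-\tau$, Algorithm 1 outputs an $\epsilon$-optimal policy. It uses $O(H^3\epsilon^{-2}\ell\log(2H/\epsilon))$ samples per action.*

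*Proof.* See Appendix A.5. $\square$

**Note.** As with RB-S, each batch can be divided among $K\le k$ workers. This gives $\tilde O(mH^3/(K\epsilon^2))$ samples per worker and $\tilde O(H)$ communication rounds.

## 5 CONCLUSION

The horizon exponent of stochastic reward balancing is $4$ without a learning rate, $7/2$ with the best learning rates, and $3$ with the best safe shifts. In each case the upper bound follows from a bound on the total rise.

Two questions remain. The lower bound holds for all $\epsilon\le cH$, but for $\alpha=1/2$ we match it only when $\epsilon\le H^{1/4}$. Also, the example for the exponent $7/2$ has order $\sqrt H$ states, and we do not know the exponent when the number of states is fixed.

## A THEOREM PROOFS

### A.1 Proof of Lemma 3.4

The choice of $L$ gives $(1-\alpha_t)(2\pi/L)^2\le1/H$. Hence
$$|1-\alpha_t\lambda|^2=(1-\alpha_t/H)^2-2\gamma\alpha_t(1-\alpha_t)\big(1-\cos(2\pi/L)\big)\ge1-3\alpha_t/H.$$
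For $t<t_1$, this implies $|y_t|^2\ge1-\frac3H\sum_{j<t}\alpha_j\ge1/4$. All sums below run over $t<t_1$, and
$$E:=\sum\alpha_t|y_t|^2\ge H/16.$$
Since $|y_t|\le1$, it suffices to show that $\sum\alpha_t(\operatorname{Re}y_t)^2\ge H/200$. If $L=2$, then $y_t$ is real and we are done.

If $L\ge4$, then $|\lambda|\le\sqrt2$. Summing the identity $y_t^2-y_{t+1}^2=(2\alpha_t\lambda-\alpha_t^2\lambda^2)y_t^2$ and dividing by $2\lambda$ gives
$$\Big|\sum\alpha_ty_t^2\Big|\le\frac1{|\lambda|}+\frac{|\lambda|}2E\le\frac L2+\frac E{\sqrt2}.$$
Now use $2(\operatorname{Re}y)^2=|y|^2+\operatorname{Re}(y^2)$ and $L\le H/100$:
$$\sum\alpha_t(\operatorname{Re}y_t)^2\ge\frac12\Big(1-\frac1{\sqrt2}\Big)\frac H{16}-\frac L4\ge\frac H{200}.\qquad\square$$

### A.2 Proof of Theorems 3.5 and 3.6

For a random variable $X$, let $Q(X;l)=\sup_x\Pr(x\le X\le x+l)$. We use the Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2): there is an absolute constant $C_0$ such that, for independent $X_i$ and lengths $0<l_i\le l$,
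$$Q\Big(\sum_iX_i;\,l\Big)\le C_0\,l\,\Big(\sum_il_i^2\big(1-Q(X_i;l_i)\big)\Big)^{-1/2}.$$

The notation of the proof is as follows.

- $S_0=(200C_0)^2$ and $\kappa=\min\{10^{-6},1/S_0\}$.
- The constant $c\le\kappa^2$ is sufficiently small. In particular, $\delta=\epsilon/(\kappa H)\le\kappa$.
- $d_t=\gamma\kappa\alpha_t|\operatorname{Re}y_t|/k_t$, so that $d_t\le k_td_t\le\kappa$.
- $v_t=p\sum_{j<t}k_jd_j^2$.
- $t_*$ is the first time $t$ in the reference run at which (i) $v_t\ge\kappa$, (ii) $t=t_1$, or (iii) the method stops. It is deterministic.
- $Z=\bar Z_{t_*}$, and $G$ is the event that $|\bar Z_t|\le1/20$ for all $t\le t_*$.

**Step 1: the actual run follows the reference run.** By the minimality of $t_*$, we have $v_{t_*}\le2\kappa$ and $\sum_{t<t_*}\alpha_t\le H/2$.

Consider one summand of $Z$ from step $t$. Its values for the next states $0$ and $L/2$ differ by exactly $2d_t$. Its values for state $0$ and the sink differ by at most $2\kappa\alpha_t/k_t$. Bounding each variance by the second moment about the value at state $0$ gives
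$$\operatorname{Var}Z\le4v_{t_*}+4q\kappa^2\sum_{t<t_*}\alpha_t\le9\kappa.$$
Kolmogorov's maximal inequality yields $\Pr(G)\ge1-3600\kappa\ge0.99$. On $G$, Lemma 3.3 applies up to time $t_*$ for every $\theta$.

Suppose neither (i) nor (ii) holds at $t_*$. Then, on $G$, the method stops and outputs $\pi_a$. By Proposition 3.2, this is a failure for $\theta=-1/10$. This case does not arise in Theorem 3.6. From now on, assume (i) or (ii).

**Step 2: the noise is spread out.** An interval of length $\min(d_t,\delta)$ cannot contain two points at distance $2d_t>0$. The next states $0$ and $L/2$ both have probability at least $p$. Apply the Kolmogorov–Rogozin inequality to the summands with $d_t>0$, using these lengths and $l=2\delta$. Adding the other independent summands cannot increase $Q$. We obtain
$$Q(Z;2\delta)\le\frac{2C_0}{\sqrt S},\qquad S=p\sum_{t<t_*}k_t\min(d_t/\delta,1)^2.$$
We claim that $S\ge S_0$, so that $Q(Z;2\delta)\le0.01$.

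In case (i), we have $\min(d_t/\delta,1)\ge d_t/\kappa$. Thus $S\ge v_{t_*}/\kappa^2\ge1/\kappa\ge S_0$.

In case (ii), Lemma 3.4 gives $\sum_{t<t_*}k_td_t\ge\kappa H/250$. Suppose the steps with $d_t>\delta$ contribute at least half of this sum. Since $d_t\le\kappa$, their batch sizes total at least $H/500$. Then $S\ge H/(1000L)\ge S_0$ for large $H$.

Otherwise the steps with $d_t\le\delta$ contribute at least half. The Cauchy–Schwarz inequality and $L\le7\Lambda$ give
$$S\ge\frac p{\delta^2}\cdot\frac{(\kappa H/500)^2}N=\frac{\kappa^4H^4}{2\cdot500^2\,L\epsilon^2N}\ge\frac{\kappa^4}{14\cdot500^2\,c}\ge S_0.$$

Let $\mu$ be a median of $Z$. Step 1 gives $|\mu|\le1/20$. The events
$$A_+=G\cap\{Z>\mu+\delta\},\qquad A_-=G\cap\{Z<\mu-\delta\}$$
each have probability at least $0.5-0.01-0.01=0.48$.

**Step 3: the noise is indistinguishable from $\theta$.** On $G$, the history $u_0,\dots,u_{t_*}$ is deterministic. So is the vector $g_{t_*}$, except for the entry $g_{t_*}(b)=B_{t_*}+\theta+Z$. All later samples are fresh, and their law does not depend on $\theta$. Hence there is a function $\psi$ such that, on $G$, the conditional probability of outputting $\pi_b$ is $\psi(\theta+Z)$. The same is true in Theorem 3.6, because $t_*\le t_1$.

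Draw an independent copy of the samples, with corresponding objects $Z'$, $G'$ and $A'_\pm$. Choose $\theta=Z'-\mu$ on $G'$, and $\theta=0$ otherwise. Then $|\theta|\le1/10$.

By Proposition 3.2, $\pi_b$ is a failure on $A'_+$ and $\pi_a$ is a failure on $A'_-$. The failure probability, averaged over $\theta$, is therefore at least
$$\mathbb E\big[\mathbf 1_{A_-}\mathbf 1_{A'_+}\,\psi(Z+Z'-\mu)\big]+\mathbb E\big[\mathbf 1_{A_+}\mathbf 1_{A'_-}\big(1-\psi(Z+Z'-\mu)\big)\big].$$
Exchange the two copies in the second expectation. The argument of $\psi$ does not change, so the sum equals
$$\Pr(A_-)\Pr(A_+)\ge0.48^2>1/5.$$
Some fixed $\theta$ has failure probability at least this average. $\square$

### A.3 Proof of Theorem 4.2

We use the following notation.

- $\beta=\epsilon/(8H)\le1/8$ and $\vartheta=\beta/(5\rho)$. The assumption on $k$ says that $\ell/(\vartheta k)\le\beta$.
- $W_t(a)=\sum_{j<t}\gamma^2\sigma_a(\Delta_j)^2$.
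- $Y_t(a)=\sum_{j<t}\Delta_j(\mathrm{st}(a))\,z_j(a)$.

**Concentration.** By Bernstein's inequality, applied conditionally on the past, (7) fails for a given pair $(a,t)$ with probability at most $2e^{-\ell}$.

Given the past, $kz_t(a)$ is a sum of $k$ independent centered variables. Each is bounded by $1$ and has variance $\gamma^2\sigma_a(\Delta_t)^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the processes
$$\exp\big(\pm\vartheta kZ_t(a)-\vartheta^2kW_t(a)\big)$$
are supermartingales. The same holds with $Y_t$ in place of $Z_t$, since $0\le\Delta_t\le1$.

We apply Ville's inequality and a union bound. With probability at least $1-(2T+3)me^{-\ell}\ge1-\tau$, we have (7) and
$$\max_{t\le T}|Z_t(a)|\le\beta+\vartheta W_T(a),\qquad Y_T(a)\le\beta+\vartheta W_T(a)\qquad\text{for all }a.\tag{8}$$
The rest of the proof is deterministic. In particular, it applies to policies that depend on the samples.

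**Total variance.** Fix an action $a$ and let $s=\mathrm{st}(a)$. Use $y^2\ge x^2+2x(y-x)$ with $x=\Delta_t(s)$ and $y=\gamma P_a\Delta_t$:
$$\gamma^2\sigma_a(\Delta_t)^2\le\big[\gamma P_a(\Delta_t^2)-\Delta_t(s)^2\big]+2\Delta_t(s)\big[\Delta_t(s)-\gamma P_a\Delta_t\big].\tag{9}$$
By (4), the first bracket has nonpositive mean under every occupancy measure. By (1), the second bracket equals $g_t(a)-g_{t+1}(a)+z_t(a)$. Since all costs are nonnegative, summation by parts gives
$$\sum_{t<T}\Delta_t(s)\big(g_t(a)-g_{t+1}(a)\big)\le\sum_{t<T}\|(\Delta_t-\Delta_{t-1})_+\|\,g_t(a).$$

Let $\nu$ be any occupancy measure. Put $\bar W=\nu(W_T)$ and $\beta'=\beta+\vartheta\bar W$. By (5) and (8), $\nu(g_t)\le1+\beta'$ and $\nu(Y_T)\le\beta'$. If the total rise is at most $\rho$, summing (9) over $t$ and averaging over $\nu$ yields
$$\bar W\le2\rho(1+\beta')+2\beta'\le2\rho+4\rho\beta'\le2.5\rho+0.1\bar W.$$
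Thus $\bar W\le3\rho$, and $\nu(|Z_T|)\le\beta'\le2\beta$.

**The greedy policy.** Let $\hat\nu$ and $\nu^*$ be the occupancy measures of a greedy policy $\hat\pi$ and an optimal policy, from the same state $s$. The shift term in (5) is the same for both. Since $\hat\nu(g_T)\le\|u_T\|$ and $\nu^*(g_T)\ge0$,
$$V^*(s)-V^{\hat\pi}(s)=H(\hat\nu-\nu^*)(g_T-Z_T)\le H\|u_T\|+4H\beta=H\|u_T\|+\epsilon/2.\qquad\square$$

### A.4 Proof of Lemma 4.3

Add an auxiliary state at which every $u_t$ is zero. Fix $\xi\in(0,1]$ and define, for $t\ge1$,
$$w_t=u_t-u_{t-1},\qquad\Phi_t=w_t+\xi u_t^2,\qquad\phi_t=\max\Phi_t.$$
The maximum includes the auxiliary state. Since $0\le u_t\le1$, we have $\Phi_t\in[-1,2]$ and $\phi_t\in[0,2]$.

**One step.** Fix $1\le t<T$ and a state $s$, and let $a$ be greedy at $s$ at time $t$. Let $M$ be the distribution that stays at $s$ with probability $1-\alpha$, follows $P_a$ with probability $\alpha\gamma$, and otherwise moves to the auxiliary state. Write $\operatorname{sd}(f)$ for the standard deviation under $M$, and put $\sigma=\operatorname{sd}(u_t)$.

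Keeping one component of the mixture at a time gives
$$\operatorname{sd}(f)^2\ge\alpha\gamma\,\sigma_a(f)^2,\qquad\operatorname{sd}(f)^2\ge(1-\alpha)\big(f(s)-Mf\big)^2.\tag{10}$$
By (7) and the first inequality, $|z_j(a)|\le\zeta\operatorname{sd}(u_j)+\zeta^2$ for $j=t-1,t$.

We have $u_{t+1}(s)\le g_{t+1}(a)$, $u_t(s)=g_t(a)$ and $u_{t-1}(s)\le g_{t-1}(a)$. So (1) gives
$$u_{t+1}(s)\le Mu_t+z_t(a),\qquad u_t(s)\ge Mu_{t-1}+z_{t-1}(a).\tag{11}$$
Subtracting gives $w_{t+1}(s)\le Mw_t+|z_t(a)|+|z_{t-1}(a)|$. Both $u_{t+1}(s)$ and $Mu_t$ lie in $[0,1]$, so (11) also gives
$$u_{t+1}(s)^2\le(Mu_t)^2+2|z_t(a)|=M(u_t^2)-\sigma^2+2|z_t(a)|.$$

Next, $u_{t-1}=u_t+\xi u_t^2-\Phi_t$, and $x\mapsto x+\xi x^2$ is $3$-Lipschitz on $[0,1]$. Hence $\operatorname{sd}(u_{t-1})\le3\sigma+\operatorname{sd}(\Phi_t)$. Combining these bounds,
$$\Phi_{t+1}(s)\le M\Phi_t+\zeta\operatorname{sd}(\Phi_t)-\xi\sigma^2+6\zeta\sigma+4\zeta^2.$$

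Since $0\le\phi_t-\Phi_t\le3$, we have $\operatorname{sd}(\Phi_t)^2\le3(\phi_t-M\Phi_t)$. It follows that $M\Phi_t+\zeta\operatorname{sd}(\Phi_t)\le\phi_t+\frac34\zeta^2$. Also $6\zeta\sigma\le\xi\sigma^2/2+18\zeta^2/\xi$. Therefore
$$\Phi_{t+1}(s)\le\phi_t-\xi\sigma^2/2+23\zeta^2/\xi.\tag{12}$$
On the other hand, (11) and the second inequality in (10) give
$$\Phi_{t+1}(s)\le\xi+Mu_t-u_t(s)+|z_t(a)|\le\xi+\zeta^2+\frac{2\sigma}{\sqrt{1-\alpha}}.\tag{13}$$

**The recursion.** Put
$$h_t=(\phi_t-\xi-\zeta^2)_+,\qquad C_1=\xi(1-\alpha)/8,\qquad C_2=23\zeta^2/\xi.$$
If $h_{t+1}>0$, choose $s$ to maximize $\Phi_{t+1}$. Then (13) gives $\sigma^2\ge(1-\alpha)h_{t+1}^2/4$, and (12) gives
$$h_{t+1}+C_1h_{t+1}^2\le h_t+C_2.$$
This also holds when $h_{t+1}=0$. Hence $f_t=(h_t-\sqrt{C_2/C_1})_+$ satisfies $f_{t+1}+C_1f_{t+1}^2\le f_t$.

We have $f_1\le2$, and $t(t+3)\ge(t+1)^2$ for $t\ge1$. Induction therefore gives $f_t\le2/(C_1t)$. Consequently,
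$$w_t\le\phi_t\le\zeta^2+\xi+\frac X\xi,\qquad X=\frac{14\zeta}{\sqrt{1-\alpha}}+\frac{16}{(1-\alpha)t}.$$

This holds for every $\xi\in(0,1]$. If $X\le1$, choose $\xi=\sqrt X$. Otherwise use $w_t\le1$. In both cases $w_t\le\zeta^2+2\sqrt X$, which is at most the claimed bound. $\square$

### A.5 Proof of Theorem 4.6

All shifts of Algorithm 1 are safe. Epoch $i$ contributes at most $T_0\eta=2^{-i}/4$ to the total rise, so Theorem 4.2 applies with $\rho=1$. We work on its event.

It suffices to show that an epoch which starts with $\|u\|\le U:=2^{-i}$ ends with $\|u\|\le U/2$. Indeed, we then have $H\|u_T\|\le H2^{-I}\le\epsilon/2$.

Count time from the start of the epoch, with $\Delta_{-1}=0$. Then $\Delta_t\le(t+1)\eta\le T_0\eta$. Since $T_0\le10H$, the choice of $k$ gives $\zeta\le1/(4T_0)$. By (7) and $\sigma_a(\Delta_t)\le\|\Delta_t\|/2$,
$$\|z_t\|\le\zeta T_0\eta\le\eta/4.$$
Call a state $s$ *tight* at time $t$ if $\Delta_t(s)=u_t(s)$.

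**Every state is tight at some time $t<T_0$.** If $s$ is never tight, then $\Delta_t(s)=(t+1)\eta$, and
$$\sum_{t<T_0}\Delta_t(s)>\eta T_0^2/2\ge9UH/8.$$
Let $\nu$ be the occupancy measure, from $s$, of a policy that is greedy at the start of the epoch. Then (5) gives $\nu(g_{T_0})\le U-9U/8+U/16<0$. This contradicts (2).

**The best cost grows slowly afterwards.** Let $t<T_0$ be the last time at which $s$ is tight, and let $a$ be greedy at $s$ at that time. By (2),
$$\Delta_t(s)=g_t(a)\ge\gamma P_a\Delta_{t-1}-\eta/4.$$
For $t=0$ this holds because $\Delta_{-1}=0$.

For $t\le j<T_0$ we have $\Delta_j(s)=\Delta_t(s)+(j-t)\eta$. In every state we also have $\Delta_j\le\Delta_{t-1}+(j-t+1)\eta$. Thus
$$g_{j+1}(a)-g_j(a)=\gamma P_a\Delta_j-\Delta_j(s)+z_j(a)\le3\eta/2.$$
Summing over $j$ gives
$$u_{T_0}(s)\le g_{T_0}(a)\le(t+1)\eta+\tfrac32\eta(T_0-t)\le2\eta T_0=U/2.\qquad\square$$
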